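# The Structure of Monotone Vector Fields on Complete Riemannian Manifolds and the Topology of Their Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the monotone vector fields, continuous or multivalued upper semicontinuous, on any connected, complete, finite-dimensional Riemannian manifold $M$. Either all trajectories go to infinity and $M$ is diffeomorphic to a product with a line, or $M$ is diffeomorphic to the normal bundle of a totally geodesic submanifold on which the field generates an isometric torus action. In the second case the singularity set is the closure of the fixed point set of the torus. It need not be convex or even connected. However, if it is nonempty and $M$ has finite-dimensional rational homology, it has the Euler characteristic of $M$. The analogous formula holds for monotone variational inequalities on closed, connected, locally convex sets. Conversely, every vector bundle over a manifold with a torus action occurs. We also decide when a smooth field is monotone for some complete metric, provided that it has no relatively compact forward trajectory or that its singularity set is nonempty and normally hyperbolic.

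**Key words.** Euler characteristic, Killing field, monotone vector field, singularity set, torus action, variational inequality.

## 1. Introduction

An equation that is not monotone in the Euclidean sense may become monotone after a change of metric. Ferreira, Lucambio Pérez and Németh [11] used this observation to extend the extragradient method to Hadamard manifolds of constant curvature. Their work raises three questions that precede any algorithm. When does a monotone vector field have singularities? What does the set of singularities look like? Which fields can be made monotone?

In [11, Theorem 6.2] it is asserted that the singularity set of a smooth monotone field is convex on every Riemannian manifold. This is not so: the rotation field of the round sphere is monotone and vanishes only at the two poles. We show that rotation is the only cause of such failures, and that the number two in this example is the Euler characteristic of the sphere.

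Let $X$ be a monotone field on a connected, complete Riemannian manifold $M$. It may be continuous, or multivalued and upper semicontinuous with nonempty compact convex values. Nothing is assumed about curvature. We prove that exactly one of the following holds.

1. All trajectories of $-X$ go to infinity, $X$ has no singularities, and $M$ is diffeomorphic to a product $\Sigma\times\mathbb R$.
2. All trajectories are bounded and approach the closure of a totally geodesic submanifold $S$, on which the flow is dense in a torus of isometries. The manifold $M$ is diffeomorphic to the normal bundle of $S$. The singularity set $Z$ is the closure of the fixed point set of the torus, and has the same homology.

Suppose that the rational homology of $M$ is finite-dimensional. In the second case we obtain $\chi(Z)=\chi(M)$, so a field with a finite nonzero number of singularities has exactly $\chi(M)$ of them. If $\chi(M)\ne0$ and $M$ is not a product with a line, every monotone field has a singularity, without any coercivity assumption. The description is sharp, since every product and every vector bundle over a manifold with a torus action occurs.

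Two extreme cases are classical. Greene and Shiohama [13, 14] determined the topological and differentiable structure of complete manifolds with a locally nonconstant convex function. Zeros of Killing fields and fixed points of circle actions were studied by Kobayashi [15] and Conner [8]. For monotone fields, nonexpansiveness of the flow is due to Németh [17], and some geometric consequences of strict monotonicity appear in [9]. Li and Yao [16] proved existence and convexity results for variational inequalities under hypotheses on the feasible set or the curvature. I know of no earlier description of the global topology of $M$ or $Z$ for a general monotone field.

Several ideas are borrowed. The limit retraction, and the use of a torus action on its image, follow Abate's treatment of holomorphic iteration [1]. See also [10] for contraction semigroups and [6] for the dichotomy between bounded and escaping orbits. Our smoothing uses an enlargement similar to that of [5]. The passage to the limit in Section 5 is the usual engulfing argument [18], and basins of attraction of smooth flows were studied in [20]. Section 7 is related to the converse theorems for contraction metrics in [3, 12].

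Section 2 collects the geometric tools. Section 3 constructs the trajectories, and Section 4 identifies the set that attracts them. Section 5 determines the diffeomorphism type of $M$. Section 6 treats the topology, existence and convexity of singularities, also under constraints. Section 7 contains the converse results.

## 2. Basic Concepts

*Throughout, $M$ is a connected smooth manifold of finite positive dimension, without boundary. Except in Section 7, it carries a complete Riemannian metric with distance $d$.* For a space $Y$, let $b(Y)$ be the sum of its rational Betti numbers. When $b(Y)<\infty$, its Euler characteristic is denoted by $\chi(Y)$.

A *small ball* is an open ball of radius less than the convexity radius at its center. Two points $p,q$ of a small ball are joined by a unique minimal geodesic $[p,q]$, which lies in the ball. A closed set $D$ is *locally convex* if each of its points is the center of a small ball $B$ such that $[p,q]\subset D$ for all $p,q\in D\cap B$. A set is *convex* if it contains every minimal geodesic joining two of its points, and *totally convex* if it contains every geodesic joining two of its points. The last notion is the one called convexity in [11].

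THEOREM 2.1. *Let $D$ be nonempty, closed, connected and locally convex.*

*(a) $D$ is a topological manifold with possibly empty boundary. Its manifold interior $D^\circ$ is a connected, embedded, totally geodesic submanifold of $M$, dense in $D$. If $B$ is a sufficiently small ball about a point of $D$, then $[p,a]\setminus\{p\}\subset D^\circ$ for all $p\in D\cap B$ and $a\in D^\circ\cap B$.*

*(b) In a neighborhood of $D$ every point has a unique nearest point in $D$, and $d(\cdot,D)$ is $C^1$ there outside $D$.*

*Proof.* See [7, Lemma 1.5 and Theorem 1.6] for (a), and [19] for (b). □

THEOREM 2.2. *Let a torus act smoothly by isometries on a Riemannian manifold $S$, with fixed point set $F$. The components of $F$ are totally geodesic submanifolds of even codimension. If $b(S)<\infty$, then $b(F)\le b(S)$ and $\chi(F)=\chi(S)$.*

*Proof.* See [15] and [2, Chapter 3]. We recall the argument of [21] for the last assertion, to make clear that $S$ need not be compact. By induction on the circle factors, it suffices to treat a circle with generator $\xi$. On invariant forms, $d+\iota_\xi$ is an odd differential. Its cohomology vanishes on invariant open sets where $\xi\ne0$, because it sends $\xi^\flat/\|\xi\|^2$ to an invertible form. By the Mayer–Vietoris sequence and an invariant tubular neighborhood, its cohomology on $S$ is $H^*(F;\mathbb R)$. The spectral sequence of the Cartan model obtains the same space from $H^*(S;\mathbb R)$ by taking cohomology of finitely many odd differentials. This preserves $\chi$ and does not increase $b$. □

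The next lemma lets us ignore the boundaries of locally convex sets.

LEMMA 2.1. *Let $D\subset M$ be closed and let $D_0$ be a relatively open dense subset of $D$. Suppose that the last assertion of Theorem 2.1(a) holds with $D_0$ in place of $D^\circ$. Given compact sets $K\subset D$ and $Q\subset D_0$, there is an isotopy $h_t$ of $M$, starting at the identity and equal to the identity near $Q$, such that*
$$h_t(D)\subset D,\qquad h_t(D_0)\subset D_0,\qquad h_1(K)\subset D_0 .$$
*In particular, the inclusion $D_0\subset D$ induces an isomorphism in homology.*

*Proof.* Cover the compact set $K\setminus D_0$ by finitely many sets $\{\theta_i>0\}$, where $\theta_i\ge0$ is smooth with compact support in a sufficiently small ball $B_i$, centered on $D$ and disjoint from $Q$. Choose $a_i\in D_0\cap B_i$. The forward flow of $\theta_i(p)\exp_p^{-1}a_i$ moves $p$ along $[p,a_i]$. It therefore preserves $D$ and $D_0$, fixes the points where $\theta_i=0$, and carries the other points of $D$ into $D_0$. Running these flows in succession gives $h_t$. Singular chains have compact support, so $H_*(D,D_0)=0$. □

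## 3. Monotone Vector Fields

*From now on, $C\subset M$ is nonempty, closed, connected and locally convex.* The main case is $C=M$. The length metric $d_C$ of $C$ agrees locally with $d$. It is complete and locally compact, so its closed balls are compact and any two points are joined by a shortest path. Shortest paths of $C$ are geodesics of $M$.

A *vector field* $X$ assigns to each $p\in M$ a nonempty compact convex set $X(p)\subset T_pM$, and is locally bounded with closed graph. This includes continuous single-valued fields and subdifferentials of real-valued convex functions. A *smooth* field is single-valued.

DEFINITION 1. The field $X$ is *monotone on $C$* if
$$\langle v,\gamma'(1)\rangle\ \ge\ \langle u,\gamma'(0)\rangle \tag{3.1}$$
for every geodesic $\gamma:[0,1]\to C$ and all $u\in X(\gamma(0))$, $v\in X(\gamma(1))$. It is *strictly monotone* if the inequality is strict whenever $\gamma$ is nonconstant.

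A smooth field is monotone on $(M,g)$ if and only if the Lie derivative $\mathcal L_Xg$ is positive semidefinite.

For $p\in C$, the normal cone $\operatorname{Nor}_pC$ consists of the vectors $w$ with $\langle w,\gamma'(0)\rangle\le0$ for all geodesics $\gamma:[0,1]\to C$ starting at $p$. By local convexity its graph is closed. Put
$$X_C(p)=X(p)+\operatorname{Nor}_pC,\qquad Z=\{p\in C:0\in X_C(p)\}.$$
Thus $Z$ is the solution set of the variational inequality for $X$ on $C$. For $C=M$ it is the *singularity set* of $X$.

*In Sections 3–6, $X$ is monotone on $C$.* Then $X_C$ also satisfies (3.1) and has closed graph. A *trajectory* is a locally Lipschitz curve $x$ in $C$ with $-x'(t)\in X_C(x(t))$ for almost every $t$.

PROPOSITION 3.1. *Each $p\in C$ is the initial point of a unique trajectory $t\mapsto\phi_t(p)$, defined for all $t\ge0$. The maps $\phi_t$ form a continuous semigroup, are nonexpansive for $d_C$, and have $Z$ as their common fixed point set.*

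*Proof.* Near $p$ put $\rho=d(\cdot,C)$. Let $G(x)=\{\operatorname{grad}\rho(x)\}$ for $x\notin C$, and let $G(x)$ be the closed unit ball of $\operatorname{Nor}_xC$ for $x\in C$. A shortest segment from $C$ to an exterior point starts in a normal direction, so $G$ has closed graph.

Take $\Lambda$ larger than a local bound for $\|X\|$. An upper semicontinuous differential inclusion with nonempty compact convex values has local Lipschitz solutions [4, Chapter 2]. Apply this to $-x'\in X(x)+\Lambda G(x)$, $x(0)=p$. Outside $C$ we have $(\rho\circ x)'<0$. Hence $x$ stays in $C$ and is a trajectory.

Let $x,y$ be trajectories with $x(t)\ne y(t)$, and let $\gamma:[0,l]\to C$ be a unit speed shortest path from $x(t)$ to $y(t)$. Vary only a short initial and a short final piece of $\gamma$. By local convexity and the first variation formula, for almost every such $t$,
$$\frac{d}{dt}d_C(x(t),y(t))\le\langle y'(t),\gamma'(l)\rangle-\langle x'(t),\gamma'(0)\rangle . \tag{3.2}$$
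The right side is nonpositive by (3.1). This proves uniqueness and nonexpansiveness.

In particular $d_C(x(t+h),x(t))\le d_C(x(h),x(0))$, so the speed of $x$ is bounded. By completeness, $x$ is defined for all $t\ge0$. Finally, a constant curve is a trajectory exactly when its value lies in $Z$. □

The following dichotomy is a version of Całka's theorem [6].

PROPOSITION 3.2. *Either all trajectories are bounded, or for every compact $K\subset C$ we have $\phi_t(K)\cap K=\emptyset$ for all large $t$.*

*Proof.* Suppose that the second alternative fails. By nonexpansiveness, some trajectory has a cluster point: $\phi_{t_k}(p)\to q$, where we may assume that $s_k=t_{k+1}-t_k\to\infty$. Then
$$d_C(\phi_{s_k}q,q)\le d_C(q,\phi_{t_k}p)+d_C(\phi_{t_{k+1}}p,q)\to0 .$$
So every point of the trajectory $O$ of $q$ comes within $1/2$ of $q$ at some time $t\ge1$.

Let $B$ be the closed unit ball of $C$ about $q$. Using a finite $1/2$-net of $O\cap B$, we find $l$ such that every point of $O\cap B$ returns to $B$ at a time in $[1,l]$. Hence $O$ lies in the compact set $\phi_{[0,l]}(B)$. By nonexpansiveness, all trajectories are bounded. □

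We call $X$ *confined* in the first case and *escaping* in the second. If $Z\ne\emptyset$, then $X$ is confined.

The maps $\phi_t$ need be neither smooth nor injective. We shall replace them by smooth flows as follows.

LEMMA 3.1. *Let $C=M$ and let $\eta:M\to(0,\infty)$ be continuous. There is a smooth field $Y$ such that every integral curve $y$ of $-Y$ satisfies*
$$d\big(y(t),\phi_t(y(0))\big)^2\le2\int_0^t\eta(y(s))\,ds \tag{3.3}$$
*as long as the right side is less than $1$.*

*Proof.* Let $\Omega\subset TM$ consist of the vectors $v\in T_qM$ such that
$$\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle>-\eta(q)$$
for all geodesics $\gamma:[0,1]\to M$ of length at most $1$ ending at $q$, and all $u\in X(\gamma(0))$. The fibers of $\Omega$ are convex and contain those of $X$.

The complement of $\Omega$ is closed. Indeed, for a convergent sequence of vectors outside $\Omega$, the violating pairs $(\gamma,u)$ have a convergent subsequence, because $X$ is locally bounded with closed graph. Thus $\Omega$ is open, and a partition of unity gives a smooth section $Y$ of $\Omega$.

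The first variation formula, used as in (3.2), shows that the derivative of the left side of (3.3) is at most $2\eta(y(t))$ while the distance is at most $1$. □

## 4. The Core of a Confined Field

DEFINITION 2. The *core* $N$ of a confined field is the set of points $p\in C$ such that $\phi_{t_k}(p)\to p$ for some sequence $t_k\to\infty$.

THEOREM 4.1. *Let $X$ be confined.*

*(a) There is a nonexpansive retraction $r:C\to N$ commuting with the $\phi_t$, and $d_C(\phi_tp,\phi_tr(p))\to0$ uniformly on compact sets.*

*(b) $N$ is closed, connected and locally convex. Any two of its points are joined by a shortest path of $C$ lying in $N$.*

*(c) The maps $\phi_t|_N$ are dense in a torus $T$ of isometries of $N$, possibly trivial. This torus acts smoothly on the totally geodesic submanifold $S=N^\circ$. On $S$, $\phi_t$ is the flow of $-\xi$ for a Killing field $\xi$ with $\xi(p)\in X_C(p)$.*

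*(d) The inclusions $S\subset N\subset C$ induce isomorphisms in homology.*

*Proof.* (a) Let $T$ be the set of locally uniform limits of sequences $\phi_{t_k}$ with $t_k\to\infty$. By the Arzelà–Ascoli theorem, $T$ is a nonempty compact commutative semigroup of nonexpansive maps.

Let $f=\lim\phi_{s_k}$ and $g=\lim\phi_{t_k}$ belong to $T$. After passing to subsequences, $t_k-s_k\to\infty$ and $\phi_{t_k-s_k}\to h\in T$. Then $fh=g$. Hence $T$ is a group. Let $r$ be its neutral element, and fix $t_k\to\infty$ with $\phi_{t_k}\to r$.

We have $r^2=r$. The function $t\mapsto d_C(\phi_tp,\phi_tr(p))$ is nonincreasing and tends to zero along $t_k$, uniformly on compact sets. This gives the stated convergence. The set $r(C)$ is the fixed point set of $r$, so it is closed and contained in $N$. It is invariant, so it contains all cluster points of trajectories. Hence $r(C)=N$.

(b) As an image of $C$, the set $N$ is connected. If $\gamma$ is a shortest path with ends in $N$, then $r\circ\gamma$ is a shortest path with the same ends, and it lies in $N$. In a small ball such paths are unique, so there $r\circ\gamma=\gamma$.

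(c) Each $f\in T$ maps $N$ onto $N$ and has a nonexpansive inverse there. It is therefore an isometry of $(N,d_C)$. It preserves the manifold interior $S$, and its restriction to $S$ is a smooth isometry by the Myers–Steenrod theorem. This restriction determines $f$, since $f=fr$ and $S$ is dense in $N$.

Thus $T$ is a compact abelian subgroup of the Lie group of isometries of $S$. The curve $t\mapsto\phi_tr$ is dense in $T$, so $T$ is connected and is a torus. This curve extends to a one-parameter subgroup, whose generator on $S$ we call $-\xi$. Along each trajectory in $S$ we have $\xi\in X_C$ at almost every time. Since the graph of $X_C$ is closed, this holds at every point of $S$.

(d) For $S\subset N$, apply Lemma 2.1. On a compact subset of $C$, and for large $k$, the maps $r$ and $\phi_{t_k}$ are homotopic in $C$ along short geodesics. Also $\phi_{t_k}$ is homotopic to the identity. So $r$ is inverse to the inclusion $N\subset C$ in homology. □

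For the subdifferential of a convex function that attains its minimum, $N$ is the minimum set and $T$ is trivial. For a Killing field with bounded orbits, $N=M$. In general $S$ need not be compact or closed. More regularity gives more.

PROPOSITION 4.1. *Let $C=M$ and let $X$ be confined. If $X$ is smooth, then $N$ is convex. If $X$ and the metric are real analytic, then $N=S$, so $S$ is closed and complete.*

*Proof.* Let $\gamma:[0,1]\to M$ be a minimal geodesic with ends in $N$, and put $\tilde\gamma=r\circ\gamma$. Let $v,\tilde v$ be their initial velocities, which have equal norms. Since $\phi_t$ preserves the distance between the ends, both $\phi_{t_k}\circ\gamma$ and $\phi_{t_k}\circ\tilde\gamma$ are minimal geodesics. Both converge to $\tilde\gamma$. Hence $d\phi_{t_k}(v+\tilde v)\to2\tilde v$, and $2\|\tilde v\|\le\|v+\tilde v\|$. This forces $v=\tilde v$, so $\gamma$ lies in $N$.

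In the analytic case take $a\in S$ and $v\in T_aS$. The identity
$$\phi_t(\exp_a sv)=\exp_{\phi_t(a)}\big(s\,d\phi_t(v)\big)$$
holds for small $s$, and therefore for all $s\in\mathbb R$. Put $t=t_k$. The isometries $\phi_{t_k}|_S$ tend to the identity in $T$, so $r(\exp_asv)=\exp_asv$. Thus every geodesic tangent to $S$ stays in $N$.

Any $p\in N$ is the end of an arbitrarily short geodesic starting in $S$ and tangent to $S$. Prolong it slightly beyond $p$ and apply Theorem 2.1(a). This gives $p\in S$. □

## 5. Structure of the Manifold

In this section $C=M$.

### 5.1. ESCAPING FIELDS

Call a smooth field $Y$ *dispersive* if the flow $\psi_t$ of $-Y$ exists for all $t\ge0$, and every compact set $K$ satisfies $\psi_t(K)\cap K=\emptyset$ for all large $t$.

LEMMA 5.1. *If $Y$ is dispersive, some smooth hypersurface $\Sigma$ meets each orbit exactly once and transversally, and $M$ is diffeomorphic to $\Sigma\times\mathbb R$.*

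*Proof.* Multiply $Y$ by a positive function to make it complete. For compact $K$, the orbit segments with both ends in $K$ have bounded duration for $\psi$, so they lie in a compact set. There the multiplier is bounded below. Hence the resulting action of $\mathbb R$ is proper. It is free, because $\mathbb R$ has no nontrivial compact subgroup. So $M\to M/\mathbb R$ is a principal $\mathbb R$-bundle, and such a bundle has a smooth section. □

THEOREM 5.1. *If $X$ is escaping, then $M$ is diffeomorphic to $\Sigma\times\mathbb R$ for some manifold $\Sigma$.*

*Proof.* Let $B_j$, $j\ge1$, be the closed ball of radius $j$ about a fixed point. Choose $l_j>0$ such that $\phi_t(B_j)\cap B_{j+1}=\emptyset$ for $t\ge l_j$. Choose a positive continuous function
$$\eta\le\sum_{j\ge1}\frac{2^{-j-3}}{l_j+1}\,\mathbf 1_{B_j},$$
and take $Y$ from Lemma 3.1. For an integral curve $y$ of $-Y$, let $m_j(t)$ be the time that $y|_{[0,t]}$ spends in $B_j$.

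Suppose that $m_j(t)\le l_j+1$ for all $j$. Then $2\int_0^t\eta(y(s))\,ds\le1/4$, and (3.3) gives
$$d\big(y(s'),\phi_{s'-s}(y(s))\big)\le\tfrac12\qquad(0\le s\le s'\le t). \tag{5.1}$$
Taking for $s$ the first time at which $y$ is in $B_j$, we obtain the better bound $m_j(t)\le l_j$.

Each $m_j$ increases by at most $1$ in a unit of time. By induction, (5.1) holds as long as $y$ is defined. Therefore $y$ is defined for all $t\ge0$, and $y(0)\in B_j$ implies $y(t)\notin B_j$ for $t\ge l_j$. So $Y$ is dispersive, and Lemma 5.1 applies. □

### 5.2. CONFINED FIELDS

THEOREM 5.2. *If $X$ is confined, then $M$ is diffeomorphic to the normal bundle of $S$.*

*Proof.* Let $U$ be an open tubular neighborhood of the embedded submanifold $S$, identified with its whole normal bundle.

*Step 1. Given compact sets $K\subset M$ and $Q\subset S$, some diffeomorphism $h$ of $M$ is the identity near $Q$ and maps $K$ into $U$.*

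Let $K'$ be the closure of $\bigcup_{t\ge0}\phi_t(K)$, and let $N_1=\{p\in N:d(p,K')\le2\}$. Both sets are compact. Lemma 2.1 gives a diffeomorphism $h''$ that is the identity near $Q$ and maps $N_1$ into $S$. Choose $0<\varepsilon<1$ such that $h''$ maps the $\varepsilon$-neighborhood of $N_1$ into $U$.

By Theorem 4.1(a), there is $l$ with $d(\phi_lp,N)<\varepsilon/2$ for all $p\in K$. Apply Lemma 3.1 with a small constant $\eta$. We obtain $Y$ such that the integral curve $y_p$ of $-Y$ starting at $p\in K$ exists on $[0,l]$ and satisfies
$$d(y_p(t),\phi_tp)<\varepsilon/4\qquad(0\le t\le l).$$
Let $\theta:M\to[0,1]$ be smooth with compact support, zero near $N$, and equal to $1$ on
$$\{x:\ d(x,K')\le1,\ d(x,N)\ge\varepsilon/4\}.$$
Let $h'$ be the time $l$ map of $-\theta Y$. It is a diffeomorphism equal to the identity near $N$. For $p\in K$ we have $h'(p)=y_p(\sigma)$, where the elapsed time $\sigma$ lies in $[0,l]$.

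We claim that $d(\phi_\sigma p,N)<\varepsilon/2$. This is clear if $\sigma=l$. Otherwise $\theta(y_p(s))<1$ for some $s\le\sigma$. Then $d(y_p(s),N)<\varepsilon/4$, so $d(\phi_sp,N)<\varepsilon/2$. The claim follows because the distance to $N$ does not increase along trajectories.

Thus $h'(p)$ is within $\varepsilon$ of a point of $N$, and that point belongs to $N_1$. Take $h=h''\circ h'$.

*Step 2. Given compact sets $K\subset M$ and $P\subset U$, some diffeomorphism of $M$ fixes $P$ pointwise and maps $K$ into $U$.*

Let $Q$ be the projection of $P$ to $S$, and let $R$ be the radial field of the bundle $U$. Choose a smooth function $\vartheta$ with compact support in $U$, equal to $1$ on all fiber segments from $P$ to $Q$. Enlarge $K$ to contain this support, and take $h$ from Step 1.

The flow of $-\vartheta R$ for a sufficiently long time is a diffeomorphism $k$ that carries $P$ into the neighborhood of $Q$ fixed by $h$. Since $k(K)=K$ and $k(U)=U$, the map $k^{-1}hk$ has the required properties.

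*Step 3.* Let $K_j$ and $U_j$ be increasing sequences of compact sets whose interiors exhaust $M$ and $U$, respectively. Put $f_0=\mathrm{id}$ and $P_0=\emptyset$. Given $f_j$ and $P_j$, apply Step 2 to $K=f_j^{-1}(K_{j+1})$ and $P=P_j$, obtaining a diffeomorphism $h$. Set
$$f_{j+1}=f_j\circ h^{-1},\qquad P_{j+1}=P_j\cup U_{j+1}\cup h(K).$$
Then $f_{j+1}=f_j$ on $P_j$, and $f_{j+1}(P_{j+1})\supset K_{j+1}$. On each compact subset of $U$ the sequence $f_j$ is eventually constant. Its limit is an injective local diffeomorphism from $U$ onto $M$. □

COROLLARY 5.1. *(a) A manifold admits a complete metric with a strictly monotone field if and only if it is diffeomorphic to a product $\Sigma\times\mathbb R$. If such a field has a singularity, the manifold is diffeomorphic to $\mathbb R^n$.*

*(b) If $M$ is not diffeomorphic to a vector bundle of positive rank, then every analytic monotone field for a complete analytic metric on $M$ is a Killing field.*

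*Proof.* (a) The Killing field $\xi$ gives equality in (3.1) along geodesics of $S$. So for a confined strictly monotone field, $S$ is a point and $M$ is diffeomorphic to $\mathbb R^n$. The escaping case is Theorem 5.1. Conversely, if $g_\Sigma$ is complete, then so is $g=dt^2+e^{2t}g_\Sigma$, and the function $e^t$ has Hessian $e^tg$.

(b) By Theorems 5.1 and 5.2, $X$ is confined and $S$ is open. By Proposition 4.1 it is also closed. Hence $S=M$ and $X=\xi$. □

## 6. Singularities of Monotone Vector Fields

We return to a general set $C$.

### 6.1. TOPOLOGY OF THE SINGULARITY SET

THEOREM 6.1. *Let $X$ be confined, and let $F$ be the fixed point set of $T$ in $S$. Then $Z$ is locally convex and is the closure of $F$. The inclusion $F\subset Z$ induces an isomorphism in homology. The components of $F$ are totally geodesic submanifolds of $M$ whose dimensions all have the same parity. If $b(C)<\infty$, then*
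$$\chi(Z)=\chi(C),\qquad b(Z)\le b(C). \tag{6.1}$$

*Proof.* By Proposition 3.1 and Theorem 4.1(c), $Z$ is the fixed point set of $T$ in $N$. Thus $Z$ is closed and $F=Z\cap S$ is relatively open in it. An isometry of $N$ that fixes two nearby points fixes the segment between them. So $Z$ is locally convex.

Let $B$ be a sufficiently small ball about $z\in Z$. The manifold $S\cap B$ is nonempty and $T$-invariant. By Theorem 2.1(a) it contains the segment between any two of its points, so it is contractible. By Theorem 2.2 it contains a fixed point. Therefore $F$ is dense in $Z$.

If $p\in Z\cap B$ and $a\in F\cap B$, then $[p,a]\setminus\{p\}$ lies in $Z\cap S=F$. Lemma 2.1 now gives $H_*(F)\cong H_*(Z)$. The remaining assertions follow from Theorem 2.2, since $H_*(S)\cong H_*(C)$ by Theorem 4.1(d). □

COROLLARY 6.1. *Suppose that $b(C)<\infty$ and $Z\ne\emptyset$. Then $Z$ has at most $b(C)$ components. If $Z$ is finite, it has exactly $\chi(C)$ points. If $C$ is contractible, $Z$ has the rational homology of a point.* □

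In particular, if $b(C)<\infty$ and $\chi(C)\ne1$, no monotone problem on $C$ has a unique solution.

### 6.2. EXISTENCE OF SINGULARITIES

THEOREM 6.2. *Suppose that $b(C)<\infty$ and $\chi(C)\ne0$. Then $Z\ne\emptyset$ if and only if some trajectory has a cluster point as $t\to\infty$. This is so in each of the following cases.*

*(a) There are $o\in C$ and $l>0$ such that $\langle v,\gamma'(1)\rangle\ge0$ for every shortest path $\gamma:[0,1]\to C$ starting at $o$ of length greater than $l$, and every $v\in X(\gamma(1))$.*

*(b) $C=M$ and $M$ is not diffeomorphic to a product $\Sigma\times\mathbb R$.*

*Proof.* The equivalence follows from Proposition 3.2 and (6.1). In case (a), the first variation formula shows that $d_C(o,\cdot)$ does not increase along a trajectory while it exceeds $l$. In case (b), Theorem 5.1 shows that $X$ is confined. □

EXAMPLE 6.1. In a product $\Sigma\times\mathbb R$, every compact set can be moved off itself by a translation. The zero section of the tangent bundle $T\mathbb S^2$ has self-intersection number $2$, so $T\mathbb S^2$ is not such a product. Its Euler characteristic is $2$. Hence, for every complete metric on this open manifold, every monotone vector field has at least two singularities.

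### 6.3. CONVEXITY OF THE SINGULARITY SET

The proof of [11, Theorem 6.2] moves a point of a geodesic joining two singularities and then applies a strict triangle inequality. That inequality fails if the moved point lies on another minimal geodesic with the same ends.

EXAMPLE 6.2. On $\mathbb{CP}^m\times\mathbb R^k$, add a Killing field of the first factor with isolated zeros to the radial field of the second. The sum is monotone and has exactly $m+1$ singularities.

Convexity can also fail on a contractible manifold. Multiply the Euclidean metric of $\mathbb R^3$ by a radial function that is very large on the unit ball and equals $1$ outside the ball of radius $2$. A rotation field about an axis through the origin is monotone. Its singularity set is that axis, which is not a minimal geodesic.

The next theorem gives a correct form of the convexity statement. Part (b) draws a global conclusion from the linearization at one point.

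THEOREM 6.3. *(a) If a shortest path of $C$ joins two points of $Z$ that are not conjugate along it, then it lies in $Z$. If $C=M$ and $M$ has no conjugate points, then $Z$ is totally convex.*

*(b) Let $C=M$. Suppose that $X$ is smooth near one singularity $z$, and that $\nabla X(z)$ has no nonzero purely imaginary eigenvalue. Then $Z=N$, every trajectory converges to a singularity, and $M$ is diffeomorphic to the normal bundle of $Z^\circ$. If $X$ is smooth everywhere, then $Z$ is convex.*

*Proof.* (a) If $\gamma$ is such a path, the curves $\phi_t\circ\gamma$ form a continuous family of shortest paths with the same ends. By nonconjugacy, $\gamma$ is isolated among the geodesics with those ends. So the family is constant. For the second assertion, lift $X$ to the universal cover, where every geodesic is minimal.

(b) The linear maps $d\phi_t(z)=e^{-t\nabla X(z)}$ have norm at most $1$. By the hypothesis on the eigenvalues, they converge as $t\to\infty$. For $p\in N$ near $z$, the map $\phi_t$ carries $[z,p]$ isometrically onto $[z,\phi_tp]$. Hence
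$$\exp_z^{-1}\phi_t(p)=e^{-t\nabla X(z)}\exp_z^{-1}p,$$
and the trajectory of $p$ converges. Its limit is a singularity, and it equals $p$ because $p\in N$.

Thus the Killing field $\xi$ vanishes on a nonempty open subset of the connected manifold $S$, and so vanishes identically. This gives $Z=N$. Now apply Theorem 4.1(a), Theorem 5.2 and Proposition 4.1. □

## 7. Making a Vector Field Monotone

In this section no metric is given on $M$. The field $X$ is smooth, and $\phi_t$ is the local flow of $-X$. We look for a complete smooth metric $g$ with $\mathcal L_Xg\ge0$.

We shall use the following observation twice. Suppose that $\phi_t$ exists for all $t\ge0$. Let $f\ge0$ be smooth, and suppose that every point has a neighborhood on which $f\circ\phi_t=0$ for all large $t$. Then
$$W_f=\int_0^\infty f\circ\phi_t\,dt \tag{7.1}$$
is smooth and nonnegative, and $XW_f=f$. Consequently $\mathcal L_X(e^{W_f}g)=e^{W_f}(fg+\mathcal L_Xg)$ for every metric $g$.

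### 7.1. THE ESCAPING CASE

THEOREM 7.1. *Suppose that no forward trajectory of $-X$ is relatively compact. Then $X$ is monotone for some complete metric if and only if it is dispersive.*

*Proof.* Necessity follows from Propositions 3.1 and 3.2.

Conversely, take $\Sigma$ from Lemma 5.1. The map $(\sigma,t)\mapsto\phi_t(\sigma)$ identifies $M$ with an open set $\Omega\subset\Sigma\times\mathbb R$ containing $\Sigma\times[0,\infty)$, and $X$ with $-\partial_t$. Choose complete metrics $g_\Sigma$ on $\Sigma$ and $g_0$ on $M$. Choose a smooth $\theta:\Sigma\times\mathbb R\to[0,1]$ that vanishes for $t\ge0$ and equals $1$ near the complement of $\Omega$. Put
$$g_1=g_\Sigma+dt^2+\theta g_0 .$$
A curve of finite $g_1$-length converges in $\Sigma\times\mathbb R$. Its limit lies in $\Omega$, because $g_0$ is complete. So $g_1$ is complete.

We have $\mathcal L_Xg_1=0$ for $t>0$. Choose a smooth $f\ge0$, zero for $t\ge1$, with $fg_1+\mathcal L_Xg_1\ge0$. Then $e^{W_f}g_1$ is the required metric. □

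### 7.2. THE CONFINED CASE

THEOREM 7.2. *Let $S\subset M$ be a properly embedded submanifold without boundary, not assumed compact or connected. Suppose that:*

*(i) $X$ is tangent to $S$, and $\xi=X|_S$ generates a one-parameter subgroup of a torus $T$ acting smoothly on $S$;*

*(ii) $TM|_S=TS\oplus E$, where the smooth subbundle $E$ is invariant under $d\phi_t$ and has a fiber metric with $\frac d{dt}\big|_{t=0}|d\phi_tv|^2<0$ for $v\ne0$;*

*(iii) every forward trajectory exists for all $t\ge0$ and has a cluster point in $S$.*

*Then $X$ is monotone for some complete metric.*

*Proof.* We first work near $S$. Identify a neighborhood of $S$ with a neighborhood of the zero section of $\pi:E\to S$, by a map whose differential along $S$ is the identity. Choose a metric connection on $E$. Since $E$ is invariant, at $v\in E$ we have
$$X=\xi^h+Bv+O(|v|^2).$$
Here $\xi^h$ is the horizontal lift of $\xi$, the term $Bv$ is vertical, and $\langle Bv,v\rangle>0$ for $v\ne0$. All estimates are locally uniform over $S$.

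Choose a $T$-invariant metric on $S$. For a tangent vector to $E$ with horizontal part $y$ and vertical part $w$, put $g_1=|y|^2+|w|^2$. Since $\xi$ is Killing and $d\pi(X)=\xi+O(|v|^2)$, the Lie derivative of the first summand is
$$O(|v|^2)|y|^2+O(|v|)\,|y|\,|w|.$$
That of the second is
$$2\langle Bw,w\rangle+O(|v|)\,|w|\,(|y|+|w|).$$
Absorbing the terms that contain $w$ into $2\langle Bw,w\rangle$, we get $\mathcal L_Xg_1\ge-c|v|^2g_1$ near $S$, for a positive continuous function $c$ on $S$.

Regard functions on $S$ as functions on $E$ through $\pi$. Let $\rho\ge0$ be a smooth, proper, $T$-invariant function on $S$. Then $X\rho=O(|v|^2)$. For any smooth $T$-invariant $a>0$,
$$X(a|v|^2)=2a\langle Bv,v\rangle+O(|v|^3).$$
Since $T$ is compact, we can choose $a$ so large that $X(a|v|^2)\ge c|v|^2+|X\rho|$ near $S$. Put
$$g_2=e^{a|v|^2}g_1,\qquad V_0=\rho+a|v|^2 .$$
Then $\mathcal L_Xg_2\ge0$ and $XV_0\ge0$ near $S$.

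After shrinking the neighborhood, extend $g_2$ to a metric on $M$ and $V_0$ to a smooth proper nonnegative function on $M$. For the latter, interpolate with any proper nonnegative function inside a closed disk bundle, on which $V_0$ is proper. Choose a smooth $f\ge0$, zero on an open neighborhood $U$ of $S$, such that
$$fg_2+\mathcal L_Xg_2\ge0,\qquad f+XV_0\ge0 \quad\text{on } M.$$

We check that (7.1) applies. For $z\in S$, some closed $\varepsilon$-neighborhood of the compact orbit $Tz$, measured in $g_2$, is compact and lies in $U$. In $U$ the flow does not increase $g_2$-lengths. Hence the $\varepsilon$-ball about $z$ stays in $U$ for all $t\ge0$. By (iii), a neighborhood of any point of $M$ is eventually carried into such a ball.

The function $V=V_0+W_f$ is proper and satisfies $XV\ge0$. Choose a smooth nondecreasing $\psi$ with $e^{\psi(V)}\ge\|dV\|_{g_2}^2$, and put
$$g=e^{W_f+\psi(V)}g_2 .$$
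Then $\mathcal L_Xg\ge0$. The proper function $V$ is $1$-Lipschitz for $g$, so $g$ is complete. □

The first consequence is that Theorems 5.1, 5.2 and 6.1 are sharp.

COROLLARY 7.1. *Let a torus act smoothly on a connected manifold $S$ with fixed point set $F$, and let $E$ be any vector bundle over $S$. Then $E$ has a complete metric and a smooth monotone field whose singularity set is $F$.*

*Consequently, a manifold has a complete metric with a monotone field without singularities if and only if it is diffeomorphic to a product with a line, or to a vector bundle over a manifold with a fixed point free torus action.*

*Proof.* Let $\xi$ generate a dense one-parameter subgroup of the torus. Choose a fiber metric and a metric connection on $E$, and apply Theorem 7.2 to the sum of $\xi^h$ and the radial field. The action is not required to lift to $E$.

For the second statement, sufficiency follows from this construction and from the parallel field on a Riemannian product with a line. Necessity follows from Theorems 5.1, 5.2 and 6.1. □

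Call the singularity set $Z$ *normally hyperbolic* if, near each $z\in Z$, it is a submanifold whose dimension equals the number of eigenvalues of $DX(z)$ on the imaginary axis, counted with algebraic multiplicity.

COROLLARY 7.2. *Let $Z$ be nonempty and normally hyperbolic. Then $X$ is monotone for some complete metric if and only if every forward trajectory of $-X$ converges and, at every singularity, the nonzero eigenvalues of $DX$ have positive real part.*

*Proof.* The eigenvalue zero has multiplicity at least $\dim Z$, so no other eigenvalue lies on the imaginary axis. Monotonicity excludes negative real parts, and Theorem 6.3(b) gives convergence.

Conversely, apply Theorem 7.2 with $S=Z$, the trivial torus and $E=\operatorname{im}DX$. For (ii), start from any fiber metric on $E$ and replace $|v|^2$ by $\int_0^\infty|e^{-tDX}v|^2\,dt$. □

### 7.3. EXAMPLE

The field $X(p)=(p_2\sinh p_1,\ 1-\cosh p_1)$ on the half-plane $p_2>0$ is the motivating example of [11]. Its singularity set is the line $p_1=0$, where $DX$ has eigenvalues $0$ and $p_2$. Along a trajectory of $-X$, the coordinate $p_2$ does not decrease. Hence $p_1\to0$ exponentially, and then $p_2$ converges. Corollary 7.2 shows, without guessing a metric, that $X$ is monotone for a complete one.

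## 8. Final Remarks

The results on the core and formula (6.1) hold for constrained problems, whereas the diffeomorphism theorems were proved only for $C=M$. The metrics constructed in Section 7 carry no curvature bound, so they do not by themselves make the algorithm of [11] applicable.

The characterization of fields that can be made monotone remains incomplete when the attracting set is degenerate, for instance when it has a boundary or attracts more slowly than exponentially. Theorem 4.1 gives necessary conditions in that case. It would be interesting to know which local conditions along the core must be added to make them sufficient.

## References

1. Abate, M. (1991), Iteration theory, compactly divergent sequences and commuting holomorphic maps, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4), 18, 167–191.
2. Allday, C. and Puppe, V. (1993), *Cohomological Methods in Transformation Groups*, Cambridge University Press.
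3. Andrieu, V., Jayawardhana, B. and Praly, L. (2016), Transverse exponential stability and applications, *IEEE Trans. Automat. Control*, 61, 3396–3411.
4. Aubin, J.-P. and Cellina, A. (1984), *Differential Inclusions*, Springer, Berlin.
5. Batista, E.E.A., Bento, G.C. and Ferreira, O.P. (2020), An extragradient-type algorithm for variational inequality on Hadamard manifolds, *ESAIM Control Optim. Calc. Var.*, 26, article 63.
6. Całka, A. (1984), On conditions under which isometries have bounded orbits, *Colloq. Math.*, 48, 219–227.
7. Cheeger, J. and Gromoll, D. (1972), On the structure of complete manifolds of nonnegative curvature, *Ann. of Math.*, 96, 413–443.
8. Conner, P.E. (1957), On the action of the circle group, *Michigan Math. J.*, 4, 241–247.
9. da Cruz Neto, J.X., Ferreira, O.P. and Lucambio Pérez, L.R. (2002), Contributions to the study of monotone vector fields, *Acta Math. Hungar.*, 94, 307–320.
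10. Dafermos, C.M. and Slemrod, M. (1973), Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.*, 13, 97–106.
11. Ferreira, O.P., Lucambio Pérez, L.R. and Németh, S.Z. (2005), Singularities of monotone vector fields and an extragradient-type algorithm, *J. Global Optim.*, 31, 133–151.
12. Giesl, P. (2015), Converse theorems on contraction metrics for an equilibrium, *J. Math. Anal. Appl.*, 424, 1380–1403.
13. Greene, R.E. and Shiohama, K. (1981), Convex functions on complete noncompact manifolds: topological structure, *Invent. Math.*, 63, 129–157.
14. Greene, R.E. and Shiohama, K. (1981), Convex functions on complete noncompact manifolds: differentiable structure, *Ann. Sci. École Norm. Sup.* (4), 14, 357–367.
15. Kobayashi, S. (1958), Fixed points of isometries, *Nagoya Math. J.*, 13, 63–68.
16. Li, C. and Yao, J.-C. (2012), Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm, *SIAM J. Control Optim.*, 50, 2486–2514.
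17. Németh, S.Z. (1999), Monotone vector fields, *Publ. Math. Debrecen*, 54, 437–449.
18. Stallings, J. (1962), The piecewise-linear structure of Euclidean space, *Proc. Cambridge Philos. Soc.*, 58, 481–488.
19. Walter, R. (1974), On the metric projection onto convex sets in Riemannian spaces, *Arch. Math.*, 25, 91–98.
20. Wilson, F.W. (1967), The structure of the level surfaces of a Lyapunov function, *J. Differential Equations*, 3, 323–329.
21. Witten, E. (1982), Supersymmetry and Morse theory, *J. Differential Geom.*, 17, 661–692.
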